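\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
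\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[2]{\medskip\textbf{Step #1.} \emph{#2}\ }

\begin{document}

\title{\bf A Short Proof of the Oracle Property\\ of Block Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
This paper gives a short proof of the oracle property of the one-step
estimator of Lam (2008), which penalizes whole off-diagonal bands of the
Cholesky factor of a $p_n\times p_n$ precision matrix. The main step applies
Chebyshev's inequality once to each band, and the factor $\log p_n$ arises as
a harmonic sum. Removal of the zero bands and asymptotic normality then need
only fourth moments. Normality holds with $o(n^{1/3})$ non-zero bands, which
is more than the original theorem allows. That theorem is false as printed,
and we make two corrections, each supported by a counterexample. First, the
initial estimator must separate the bands at the thresholds of the penalty,
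as the original proof takes for granted. Second, for tails heavier than
Gaussian, recovery of every individual sign needs a further restriction on
$p_n$, for which we obtain the sharp form.
\end{quotation}

\noindent{\em Short Title}: Oracle Property of Block Penalization.

\section{Introduction}

When variables have a natural order, a large precision matrix
$\bO=\bS^{-1}$ can be estimated by regressing each variable on its
predecessors. For a centered vector $(y_1,\dots,y_{p_n})^T$, the modified
Cholesky decomposition of Pourahmadi (1999) reads
\begin{equation}\label{mcd}
y_t=\sum_{s<t}\phi_{t,s}y_s+\epsilon_t,\qquad \T\bS\T^T=\D .
\end{equation}
Here $\T$ is unit lower triangular with entries $-\phi_{t,s}$ below the
diagonal, and $\D$ is the diagonal matrix of the variances
$\sigma_t^2=\var(\epsilon_t)$.

Several methods exploit zeros in $\T$. Bickel and Levina (2008) kept the bands
nearest the diagonal, and Levina, Rothman and Zhu (2008) let the bandwidth
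vary by row. Lam (2008) treated each band as a group in the sense of Yuan and
Lin (2006), so that a zero band may lie between non-zero ones. He used the
SCAD penalty of Fan and Li (2001) with the one-step linearization of Zou and
Li (2008). His main result, Theorem 2 of that paper, is an oracle property:
zero bands are removed, non-zero coefficients get the right signs, and the
retained coefficients are asymptotically normal. The argument checks the
optimality conditions entry by entry. It has eleven steps and uses maximal
inequalities in Orlicz norms together with limit theorems for random matrices.

We know of no other proof of this theorem. The closest later work is Fan, Xue
and Zou (2014). They showed that a one-step estimator with a good starting
value equals the oracle estimator whenever the gradient of the loss there is
small. For linear models with sub-Gaussian errors, they bounded this gradient
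one coordinate at a time. We take their reduction, but bound the gradient of a
whole band at once. Its squared norm is a martingale sum plus a term
controlled by independent innovations. Chebyshev's inequality then gives a
failure probability inversely proportional to the length of the band, and the
lengths are $1,2,\dots,p_n-1$. This argument uses no exponential inequality
and no bound on sample eigenvalues. The tails of the data matter only for the
individual signs.

Among other related results, Huang, Breheny and Ma (2012) proved equality with
the oracle estimator for a concave group penalty. Lounici {\em et al.} (2011)
analyzed the multi-task group LASSO under fourth moments of the noise. Yu and
Bien (2017) proved signed support recovery for a hierarchical penalty on the
Cholesky factor, assuming Gaussian data and an irrepresentable condition.
Kuchibhotla and Chakrabortty (2022) bounded sample covariances under the
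Weibull-type tails considered here, and the range
$\log p_n\lesssim n^{d/(4-d)}$ that appears below is familiar from their work.

Section 2 defines the estimator, states the theorem, and compares it with the
printed version. Section 3 shows why the printed version has to be corrected.
The regularity conditions and the proof are in the Appendix.

\section{Block Penalization and the Oracle Property}

\subsection{One-step estimator}

Let $\y_1,\dots,\y_n$ be the observations. Collect the $\phi_{t,s}$ in a
vector $\bphi$, and let $\bl_j=(\phi_{t,t-j})_{j<t\le p_n}$ be its $j$th band.
True values carry an index $0$. We write $\|\cdot\|$ for the Euclidean and
operator norms and $\|\cdot\|_F$ for the Frobenius norm. Put
\[
J_{n0}=\{j:\bl_{j0}=\zero\},\qquad J_{n1}=\{j:\bl_{j0}\ne\zero\},\qquad
k_n=|J_{n1}|,
\]
and let $\delta_n$ be the smallest non-zero value of $|\phi^0_{t,s}|$.

Given an initial estimator with bands $\bl_j^{(0)}$, the one-step estimator
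$\hat\bphi$ is any minimizer of
\begin{equation}\label{Q}
Q(\bphi)=L(\bphi)+n\sum_{j=1}^{p_n-1}
p'_{\lambda_{nj}}(\|\bl_j^{(0)}\|)\,\|\bl_j\|,\qquad
L(\bphi)=\sum_{i=1}^n\sum_{t=2}^{p_n}
\Big(y_{it}-\sum_{s<t}\phi_{t,s}y_{is}\Big)^2,
\end{equation}
where $\lambda_{nj}=\lambda_n(p_n-j)^{1/2}$. The SCAD derivative
$p'_\lambda\ge0$ equals $\lambda$ on $[0,\lambda]$ and vanishes on
$[a\lambda,\infty)$, with $a>2$ fixed. Its values in between play no role. An
{\em oracle estimator} $\tilde\bphi$ is a minimizer of $L$ subject to
$\bl_j=\zero$ for all $j\in J_{n0}$.

\subsection{Initial estimator}

Lam calls the initial estimator {\em block zero-consistent} if, for some
$\gamma_n=O(1)$ and with probability tending to one, the numbers
$\|\bl_j^{(0)}\|/(p_n-j)^{1/2}$ are below $\gamma_n$ on $J_{n0}$ and at least
$\gamma_n$ on $J_{n1}$. This does not relate the initial estimator to the
thresholds of the penalty. We use the following version.

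\begin{definition}\label{cal}
An initial estimator is calibrated if, with probability tending to one,
{\rm(a)} $\|\bl_j^{(0)}\|\le\lambda_{nj}$ for all $j\in J_{n0}$, and
{\rm(b)} $\|\bl_j^{(0)}\|\ge a\lambda_{nj}$ for all $j\in J_{n1}$.
\end{definition}

Its only use is to ensure that, with probability tending to one,
\begin{equation}\label{weights}
Q(\bphi)=L(\bphi)+n\sum_{j\in J_{n0}}\lambda_{nj}\|\bl_j\|
\quad\text{for all }\bphi .
\end{equation}
This is the content of display (A.6) in Lam (2008), on which his proof also
rests. It is asserted there to follow from block zero-consistency, but section
3.1 shows that it has to be assumed.

\subsection{Oracle property}

Let $\y_{i[t]}(1)=(y_{i,t-j})_{j\in J_{n1},\,j<t}$ be the relevant predictors
of $y_{it}$, and let $\bS_t$ be their covariance matrix. Let $\bphi_{n1}$ list
the coefficients in the bands of $J_{n1}$, row by row, and let $\mathbf H_n$
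be block diagonal with blocks $\sigma_{t0}^2\bS_t^{-1}$, $2\le t\le p_n$.
Define the events
\[
A=\{\hat\bl_j=\zero\text{ for all }j\in J_{n0}\},\qquad
B=\{\sgn\hat\phi_{t,s}=\sgn\phi^0_{t,s}\text{ whenever }\phi^0_{t,s}\ne0\}.
\]
Below, $d>0$ is the exponent in the tail bound $K\exp(-C_0x^d)$ of condition
(A).

\begin{theorem}\label{main}
Suppose that conditions (A)--(E) of the Appendix hold and that the initial
estimator is calibrated. Then, with probability tending to one, the minimizers
of $Q$ are exactly the oracle estimators. Moreover:
\begin{itemize}
\item[(i)] (Block sign-consistency) $P(A)\to1$. We also have
$P(A\cap B)\to1$ if $d\ge2$, or if $d<2$ and
\begin{equation}\label{F}
(\log p_n)^{2/d}/(n\delta_n)\to0 .
\end{equation}
\item[(ii)] (Asymptotic normality) If $k_n^3/n\to0$, then for any unit vectors
$\ba_n$ with at most $k_n$ non-zero entries,
\[
n^{1/2}(\ba_n^T\mathbf H_n\ba_n)^{-1/2}\,
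\ba_n^T(\hat\bphi_{n1}-\bphi^0_{n1})
\stackrel{\mathcal D}{\longrightarrow}N(0,1).
\]
\end{itemize}
\end{theorem}

Apart from calibration, the only added restriction is (\ref{F}), and it
concerns only the event $B$ when $d<2$. It follows from condition (C) whenever
$\log p_n=O(n^{d/(4-d)})$, in particular when $p_n$ grows polynomially.
Section 3.2 shows that it cannot be weakened. Part (ii) is stronger than the
original, which requires $k_n^4\{\log(k_n+1)\}^{8/d}/n\to0$.

The proof also gives a rate for $\hat\bO=\hat\T^T\hat\D^{-1}\hat\T$, where
$\hat\D$ holds the mean squared residuals $\hat\sigma_t^2$. Theorem 3 of Lam
(2008) states this rate with $(k_n+1)^{5/2}$ in place of $k_n$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let $k_n\ge1$. If $d<2$, suppose also
that $\log p_n=O(n^{d/(4-d)})$. Then
$\|\hat\bO-\bO_0\|=O_P(k_n(\log p_n/n)^{1/2})$.
\end{corollary}

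\section{Counterexamples}

The models below satisfy (A)--(E) for large $n$, with $k_n=1$. They are not
used in the proof of Theorem \ref{main}.

\subsection{Block zero-consistency is not enough}

Let $y_t=y_{t-1}/2+\epsilon_t$ with standard normal innovations, and take
$p_n=\lfloor n^{1/2}\rfloor$ and $\lambda_n=n^{-1/4}$.

First let the initial values be $1/2$ on the first band and $a\lambda_n$
elsewhere. This is block zero-consistent with $\gamma_n=1/4$ and satisfies
Definition \ref{cal}(b). The penalty in (\ref{Q}) vanishes, so $\hat\bphi$ is
the unrestricted least squares estimator and $P(A)=0$.

Next let the initial values be $\lambda_n$ on the first band and $0$ elsewhere.
This is block zero-consistent with $\gamma_n=\lambda_n$ and satisfies
Definition \ref{cal}(a). On $A\cap B$, differentiating $Q$ in the first band
gives
\[
\hat\phi_{t,t-1}
=\frac{\tilde\phi_{t,t-1}}{1+n\mu/\sum_i y_{i,t-1}^2},\qquad
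\mu=\frac{\lambda_n(p_n-1)^{1/2}}{2\|\hat\bl_1\|}.
\]
By Step 3 of the Appendix, $\max_t|\tilde\phi_{t,t-1}|\le1$ with probability
tending to one, and then $\mu\ge\lambda_n/2$. Also
$\tilde\phi_{2,1}=1/2+O_P(n^{-1/2})$. Thus $P(A\cap B)\to1$ would force
$n^{1/2}(\hat\phi_{2,1}-1/2)\to-\infty$ in probability, and (i) and (ii)
cannot both hold. Neither half of Definition \ref{cal} can be dropped.

\subsection{Condition (\ref{F}) is sharp}

Fix $d<2$. Take any $p_n\to\infty$ and $\delta_n\in(0,1]$ that satisfy
$\log p_n/(n\delta_n^2)\to0$, as (C) demands, but violate (\ref{F}). An
example is $d=1$, $\delta_n=1/2$ and $\log p_n\sim n^{3/4}$. Put
$h=(n\delta_n)^{1/2}\to\infty$. Along a subsequence, $\log p_n\ge52\,\theta h^d$
for some fixed $\theta\in(0,1)$.

Let the innovations be i.i.d.\ and symmetric with
$P(|\epsilon|>x)=\kappa\exp(-\theta x^d)$ for $x\ge0$. The choice
$\kappa=\theta^{2/d}/\Gamma(1+2/d)<1$ gives variance one. Set
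\[
y_{2r-1}=\epsilon_{2r-1},\qquad y_{2r}=\delta_ny_{2r-1}+\epsilon_{2r},\qquad
\lambda_n=\delta_n/(2a).
\]
Start from the true coefficients, which are calibrated. For each $r$, consider
the event
\[
h<\epsilon_{1,2r-1}\le2h,\qquad \epsilon_{1,2r}<-5h,\qquad
\sum_{i\ge2}y_{i,2r-1}y_{i,2r}\le2n\delta_n .
\]
On it, $y_{1,2r-1}y_{1,2r}<-3n\delta_n$, so $\tilde\phi_{2r,2r-1}<0$. The
three requirements are independent, and the last has probability
$1-O(1/(n\delta_n^2))$ by Chebyshev's inequality. Hence, for some $c>0$, the
event has probability at least $c\exp(-26\,\theta h^d)\ge c\,p_n^{-1/2}$.
These events are independent for $r\le p_n/2$, so one of them occurs with
probability tending to one. By the first assertion of Theorem \ref{main},
$P(B)\to0$ along the subsequence.

The original argument misses this effect at its display (A.7). There, a
truncation at an arbitrarily slowly growing level is treated as negligible
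simultaneously for a growing number of variables.

\section*{Appendix: Proof of Theorem \ref{main} and Corollary \ref{cor}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The regularity conditions are those of Lam (2008).
\begin{itemize}
\item[(A)] The $\y_i$ are i.i.d.\ and centered, with covariance $\bS_0$. The
innovation vector $\beps_i=\T_0\y_i$ has independent coordinates. For fixed
$K,C_0,d>0$, both $P(|y_{it}|>x)$ and $P(|\epsilon_{it}|>x)$ are at most
$K\exp(-C_0x^d)$.
\item[(B)] The eigenvalues of $\bS_0$ lie in a fixed interval
$[C_1,C_2]\subset(0,\infty)$.
\item[(C)] The ratios $k_n\log p_n/(n\delta_n^2)$,
$k_n^2\log p_n/(n\lambda_n)$ and $\log p_n/(n\lambda_n^2)$ tend to zero.
\item[(D)] For $j\in J_{n1}$, we have $0<a\lambda_{nj}<\|\bl_{j0}\|$ and
$p_n-j\to\infty$.
\item[(E)] Both $\max_t\sigma_{t0}^2$ and $\max_t\var(y_{it})$ stay bounded
away from zero and infinity.
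\end{itemize}
We have resolved two points of notation in the way the original proofs do. The
independent innovations include $\epsilon_{i1}=y_{i1}$, as in the conditioning
arguments of Lam's Supplement. The minimum $\delta_n$, which is his $d_{n1}$,
is taken over absolute values, as in his Step 3.1.

Step 3, and no other step, uses two standard inequalities. The first is
Bernstein's (Boucheron, Lugosi and Massart, 2013, section 2.8). If the $W_i$
are i.i.d.\ with $|W_i|\le b$, then for $q>0$,
\begin{equation}\label{bern}
P\Big(\Big|n^{-1}\sum_{i=1}^nW_i-EW_1\Big|>(2qEW_1^2/n)^{1/2}+2bq/n\Big)
\le2e^{-q}.
\end{equation}
The second is the Hanson--Wright inequality, in the form of Sambale (2023;
Theorem 1.1 of the first arXiv version). Let $0<\beta\le1$, and let $\bxi$ have
independent centered coordinates with $E\exp(|\xi_s/K_0|^{2\beta})\le2$. Then
for symmetric $M$ and $x>0$,
\begin{equation}\label{hw}
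P(|\bxi^TM\bxi-E\bxi^TM\bxi|\ge x)
\le2\exp\big[-c\min\{x^2/\|M\|_F^2,\ (x/\|M\|)^\beta\}\big],
\end{equation}
where $c>0$ depends only on $\beta$ and $K_0$. We apply (\ref{hw}) only to the
length of a single observation, to keep $k_n$ out of (\ref{F}). For bounded
$k_n$, the resulting bound is immediate from (A).

\bigskip\noindent{\bf Proof of Theorem \ref{main}.}
We drop the index $n$ from $p\ge2$, $k$, $\lambda$ and $\delta$. Positive
constants $c,C$ depend only on those in the conditions and may change from
line to line.

We have $C_1\le\sigma_{t0}^2\le C_2$, because each row of $\T_0$ has norm at
least one and $\sigma_{t0}^2\le\var(y_{it})$. Hence (\ref{mcd}) gives
$\|\T_0\|,\|\T_0^{-1}\|\le C$. If $\bxi$ has independent centered coordinates
with bounded fourth moments, expanding the fourth power gives the first bound
in
\begin{equation}\label{four}
E(\bu^T\bxi)^4\le C\|\bu\|^4,\qquad E(\bu^T\y_i)^4\le C\|\bu\|^4 .
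\end{equation}
The second follows since $\y_i=\T_0^{-1}\beps_i$.

Let $\x_t=(y_{it})_{i\le n}$ and $\e_t=(\epsilon_{it})_{i\le n}$. Note that
$\e_t$ is independent of $\mathcal F_{t-1}=\sigma(\x_1,\dots,\x_{t-1})$. Let
$\X_t$ have rows $\y_{i[t]}(1)^T$, and let $\Pi_t$ be the orthogonal
projection onto the span of its columns. There are at most $k$ columns, and
possibly none. Put $\G_t=\X_t^T\X_t/n$ and $\bv_t=\X_t^T\e_t/n$. Write
$\bphi_t$ for the part of $\bphi_{n1}$ in row $t$. Whenever $\G_t$ is
invertible,
\begin{equation}\label{ols}
\tilde\bphi_t-\bphi_t^0=\G_t^{-1}\bv_t .
\end{equation}
The eigenvalues of $E\G_t=\bS_t$ lie in $[C_1,C_2]$.

\step{1}{Reduction to the oracle estimator.}
This is the argument of Fan, Xue and Zou (2014), applied to bands. Every
oracle estimator has residual $(I-\Pi_t)\e_t$ in the $t$th regression. The
gradient of $L$ with respect to $\bl_j$ at $\tilde\bphi$ is therefore
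$-2\g_j$, where
\[
\g_j=(g_{jt})_{j<t\le p},\qquad g_{jt}=\x_{t-j}^T(I-\Pi_t)\e_t .
\]
It vanishes for $j\in J_{n1}$. On the event (\ref{weights}), convexity of $L$
gives
\[
Q(\bphi)-Q(\tilde\bphi)\ge
\sum_{j\in J_{n0}}(n\lambda_{nj}-2\|\g_j\|)\,\|\bl_j\| .
\]
Suppose that $2\|\g_j\|<n\lambda_{nj}$ for all $j$. Then $\tilde\bphi$
minimizes $Q$, and every minimizer vanishes on the bands of $J_{n0}$. Since
$Q=L$ on that subspace, the minimizers of $Q$ are exactly the oracle
estimators.

\step{2}{Chebyshev's inequality for each band.}
Fix $j$ and let $m=p-j$. The vector $(I-\Pi_t)\x_{t-j}$ is
$\mathcal F_{t-1}$-measurable and no longer than $\x_{t-j}$. Conditioning and
using (\ref{four}), we get
\[
E(g_{jt}^2\mid\mathcal F_{t-1})\le C\|\x_{t-j}\|^2,\qquad
Eg_{jt}^4\le CE\|\x_{t-j}\|^4\le Cn^2 .
\]
Thus $N_j=\sum_{t>j}\{g_{jt}^2-E(g_{jt}^2\mid\mathcal F_{t-1})\}$, a sum of
$m$ martingale differences, has mean zero and variance at most $Cn^2m$. As
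$\T_0^{-1}$ is lower triangular with bounded norm,
\[
\|\g_j\|^2\le N_j+C\sum_{s\le m}\|\x_s\|^2\le N_j+C\sum_{s\le m}\|\e_s\|^2 .
\]
The last sum consists of $nm$ independent terms $\epsilon_{is}^2$. So the right
side has mean at most $Cnm$ and variance at most $Cn^2m$. By (C),
$n\lambda^2\to\infty$, so for large $n$ this mean is less than half of
$(n\lambda_{nj}/2)^2=n^2\lambda^2m/4$. Chebyshev's inequality and (C) yield
\[
\sum_{j=1}^{p-1}P(2\|\g_j\|\ge n\lambda_{nj})
\le\sum_{m=1}^{p-1}\frac{Cn^2m}{(n^2\lambda^2m)^2}
\le\frac{C\log p}{(n\lambda^2)^2}\to0 .
\]
With Step 1, this proves the first assertion of the theorem and $P(A)\to1$.
The remaining assertions are empty if $k=0$. It suffices to prove them for
$\tilde\bphi$, with $k\ge1$.

\step{3}{Signs.}
Put $\beta=\min(d/2,1)$, $q=4\log p$, $b=(n/q)^{1/2}$ and
$\rho=q^{1/\beta}/n$. The entries of $\T_0$ are bounded, so $\delta\le C$, and
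(D) gives $\lambda\le C$ and $p\to\infty$. Then (C), together with (\ref{F})
when $d<2$, implies
\begin{equation}\label{rates}
k/b\to0,\qquad k^{1/2}/b+\rho=o(\delta).
\end{equation}
Fix $t\le p$ and let $\z_i=(\y_{i[t]}(1)^T,\epsilon_{it})^T$. We use the
classical splitting of a sum into bounded and large terms (see, for example,
Nagaev, 1979):
\begin{equation}\label{split}
\begin{pmatrix}\G_t-\bS_t&\bv_t\\
\bv_t^T&\|\e_t\|^2/n-\sigma_{t0}^2\end{pmatrix}
=\frac1n\sum_{i=1}^n(\z_i\z_i^T-E\z_i\z_i^T)=R_1+R_2 .
\end{equation}
Here $R_1$ and $R_2$ are the centered averages of
$\z_i\z_i^T\one\{\|\z_i\|^2\le b\}$ and $\z_i\z_i^T\one\{\|\z_i\|^2>b\}$. By
(\ref{bern}), all entries of $R_1$ are at most $C/b$ in absolute value, except
with probability at most $2p^2e^{-q}$.

For $R_2$, let $V_i=\|\z_i\|^2\one\{\|\z_i\|^2>b\}$. We have
$\|\z_i\|^2=\beps_i^TM\beps_i$, where $M$ has bounded norm and rank at most
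$k+1$. So $E\|\z_i\|^2$ and $\|M\|_F^2$ are $O(k)=o(b)$. For large $n$,
(\ref{hw}) gives $P(V_i>x)\le2\exp(-2cx^\beta)$ for $x\ge b$, and hence for
all $x\ge0$. Since $V_i$ is either zero or larger than $b$,
\[
EV_i+E(e^{cV_i^\beta}-1)\le b^{-2}E\{V_i^2(V_i+e^{cV_i^\beta})\}\le Cq/n .
\]
Therefore $E\exp(c\sum_iV_i^\beta)\le e^{Cq}$. By Markov's inequality, except
with probability at most $e^{-q}$,
\[
\|R_2\|\le\frac1n\sum_iV_i+EV_1
\le\frac1n\Big(\sum_iV_i^\beta\Big)^{1/\beta}+\frac{Cq}{n}\le C\rho .
\]

Summed over $t$, the exceptional probabilities are at most $3p^3e^{-q}=3/p$.
So with probability tending to one, for all $t$ simultaneously,
\begin{equation}\label{unif}
\|\G_t-\bS_t\|\le C(k/b+\rho),\qquad \|\bv_t\|\le C(k^{1/2}/b+\rho).
\end{equation}
On this event, (\ref{ols}) and (\ref{rates}) give
$\max_t\|\tilde\bphi_t-\bphi_t^0\|<\delta$ for large $n$. This proves (i).

\step{4}{Asymptotic normality.}
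As in Lam (2008), we replace $\G_t$ by its mean. Split $\ba_n$ into row blocks
$\ba_t$ and put $\bu_t=\bS_t^{-1}\ba_t$. In this step $t$ ranges over the at
most $k$ rows with $\ba_t\ne\zero$, so $\sum_t\|\bu_t\|\le Ck^{1/2}$. Adding
the variances of the coordinates and using (\ref{four}), we find for any fixed
$\bu$ that
\begin{equation}\label{second}
E\|\bv_t\|^2\le Ck/n,\qquad E\|(\G_t-\bS_t)\bu\|^2\le Ck\|\bu\|^2/n .
\end{equation}
In particular $\sum_tE\|\G_t-\bS_t\|_F^2\le Ck^3/n\to0$. Hence
$\max_t\|\G_t^{-1}\|\le C$ with probability tending to one. On that event,
(\ref{ols}) gives
\[
n^{1/2}\ba_n^T(\tilde\bphi_{n1}-\bphi_{n1}^0)
=n^{1/2}\sum_t\bu_t^T\bv_t
+n^{1/2}\sum_t\bu_t^T(\bS_t-\G_t)\G_t^{-1}\bv_t .
\]
The second term is bounded in absolute value by
$Cn^{1/2}\sum_t\|(\G_t-\bS_t)\bu_t\|\,\|\bv_t\|$. By (\ref{second}) and the
Cauchy--Schwarz inequality, this bound has mean at most $C(k^3/n)^{1/2}\to0$.

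The first term equals $n^{-1/2}\sum_iW_i$, where the
$W_i=\sum_t\epsilon_{it}\bu_t^T\y_{i[t]}(1)$ are i.i.d.\ and centered. The
summands of $W_i$ are martingale differences in $t$, so
\[
EW_i^2=\sum_t\sigma_{t0}^2\bu_t^T\bS_t\bu_t=\ba_n^T\mathbf H_n\ba_n\ge c .
\]
Minkowski's inequality and (\ref{four}) give
$EW_i^4\le C(\sum_t\|\bu_t\|)^4\le Ck^2=o(n)$. Lyapunov's central limit
theorem now proves (ii). $\square$

\bigskip\noindent{\bf Proof of Corollary \ref{cor}.}
Here $\rho=O(1/b)$, so Step 3 applies. Work on the event where its bounds hold
and $\hat\bphi=\tilde\bphi$. By (\ref{unif}), each row of $\hat\T-\T_0$ has
norm at most $Ck^{1/2}/b$. Each column has at most $k$ non-zero entries, so the
Cauchy--Schwarz inequality gives $\|\hat\T-\T_0\|\le Ck/b$. By (\ref{split}),
$\hat\sigma_t^2=\|\e_t\|^2/n-\bv_t^T\G_t^{-1}\bv_t$ is within $C/b$ of
$\sigma_{t0}^2$. Since $\T_0$ and $\D_0^{-1}$ have bounded norms and
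$k/b\to0$, we obtain $\|\hat\bO-\bO_0\|\le Ck/b$. $\square$

\section*{References}
\begin{description}
\item Bickel, P.J. and Levina, E. (2008). Regularized estimation of large
covariance matrices. {\em Ann. Statist.}, {\bf 36}, 199--227.

\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\em Concentration
Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. {\em J. Amer. Statist. Assoc.},
{\bf 96}, 1348--1360.

\item Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded
concave penalized estimation. {\em Ann. Statist.}, {\bf 42}, 819--849.

\item Huang, J., Breheny, P. and Ma, S. (2012). A selective review of group
selection in high-dimensional models. {\em Statist. Sci.}, {\bf 27}, 481--499.

\item Kuchibhotla, A.K. and Chakrabortty, A. (2022). Moving beyond
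sub-Gaussianity in high-dimensional statistics: applications in covariance
estimation and linear regression. {\em Inf. Inference}, {\bf 11}, 1389--1456.

\item Lam, C. (2008). Estimation of large precision matrices through block
penalization. arXiv:0805.3798.

\item Levina, E., Rothman, A.J. and Zhu, J. (2008). Sparse estimation of large
covariance matrices via a nested Lasso penalty. {\em Ann. Appl. Statist.},
{\bf 2}, 245--263.

\item Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A.B. (2011).
Oracle inequalities and optimal inference under group sparsity.
{\em Ann. Statist.}, {\bf 39}, 2164--2204.

\item Nagaev, S.V. (1979). Large deviations of sums of independent random
variables. {\em Ann. Probab.}, {\bf 7}, 745--789.

\item Pourahmadi, M. (1999). Joint mean-covariance models with applications to
longitudinal data: unconstrained parameterisation. {\em Biometrika},
{\bf 86}, 677--690.

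\item Sambale, H. (2023). Some notes on concentration for
$\alpha$-subexponential random variables. In {\em High Dimensional
Probability IX}, Birkh\"auser. arXiv:2002.10761.

\item Yu, G. and Bien, J. (2017). Learning local dependence in ordered data.
{\em J. Mach. Learn. Res.}, {\bf 18}. arXiv:1604.07451.

\item Yuan, M. and Lin, Y. (2006). Model selection and estimation in
regression with grouped variables. {\em J. R. Stat. Soc. B}, {\bf 68}, 49--67.

\item Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave
penalized likelihood models. {\em Ann. Statist.}, {\bf 36}, 1509--1533.
\end{description}

\end{document}
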